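# Near-Optimal Test Orders for Read-Once Formulas using Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

When features are costly to measure, a classifier should read them in an order that settles its output early. We study this ordering problem for read-once formulas (and-or trees) over independent features. For non-adaptive strategies, the best known result is an 8-approximation in pseudo-polynomial time. We determine the approximability of this problem. It has a polynomial-time approximation scheme for arbitrary costs, and it is strongly NP-hard with unit costs, with no fully polynomial scheme unless P = NP. We then consider linear strategies, which also skip every test that has become irrelevant. For these we give a quasi-polynomial-time approximation scheme when costs are polynomially bounded, and we prove strong NP-hardness at depth three. Both schemes apply to formulas of any depth.

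## 1 Introduction

In medical diagnosis, fault detection, and query processing, each feature is obtained by a test that has a price. The decision rule is often known, and the task is to evaluate it at the lowest expected cost [4, 12]. A basic class of rules is that of *read-once formulas*, also called and-or trees or series-parallel systems [1, 7].

A general testing strategy is a decision tree, which may have exponential size. This motivates strategies that are described by a single order of the tests. A *non-adaptive* strategy follows the order until the output is known [9, 10]. A *linear* strategy additionally skips the tests inside subformulas whose value is already known [7].

However, little is known about finding a good order. Happach, Hellerstein, and Lidbetter [9] give an 8-approximation for the best non-adaptive strategy. It takes polynomial time for unit costs and pseudo-polynomial time in general. This leaves open whether the factor can be improved, whether arbitrary costs can be handled in polynomial time, and whether the problem is hard at all. For linear strategies, we know of no guarantee better than the number of variables.

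The obstacle is that subformulas cannot be ordered independently. A good order may interleave them many times, and the best order inside one of them depends on the timing of the others. We therefore ask how much must be remembered about the order of a subformula to combine it almost optimally with the rest. We show that its behavior at a few checkpoints is enough.

Our contributions are 1) a polynomial-time approximation scheme (PTAS) for non-adaptive strategies with arbitrary costs; 2) a quasi-polynomial-time scheme for linear strategies with polynomially bounded costs; and 3) strong NP-hardness of both problems. Each guarantee is relative to the best strategy of the same kind.

After related work and preliminaries, we present a dynamic programming (DP) framework and derive both schemes from it. We then state the hardness results. All proofs are in Appendix A.

## 2 Related Work

**Adaptive evaluation.** For read-once formulas of depth two, an optimal adaptive strategy is depth-first and can be found by sorting [1, 7]. Greiner et al. [7] show that for deeper formulas both depth-first and linear strategies can be far from the adaptive optimum. Testing in order of increasing cost is within a factor $n$ of that optimum [12]. Better approximations exist for other classes, such as linear threshold functions [4]. For general formulas, Zong et al. [20] give a branch-and-bound method and prove #P-hardness.

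**Non-adaptive evaluation.** The algorithm of Happach et al. [9] repeatedly appends a set of tests of approximately maximum density, which it finds by DP over the formula. Hellerstein et al. [10] show that the non-adaptive and adaptive optima of a read-once formula can differ by a polynomial factor. Ghuge et al. [6] obtain constant factors for symmetric and linear threshold functions. Nielsen et al. [14] give a PTAS for $k$-of-$n$ functions with unit costs.

**Dynamic programming with several objectives.** Van der Linden et al. [19] identify order preservation as the condition under which Pareto fronts of subtrees can be merged when optimizing decision trees. Keeping a DP table small by rounding goes back to Ibarra and Kim [11]. Papadimitriou and Yannakakis [15] study approximate Pareto fronts in general.

**Summary.** To our knowledge, neither ordering problem was known to be NP-hard for read-once formulas, and neither was known to have an approximation scheme. We establish both properties for each problem.

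## 3 Preliminaries

**Notation and problem definition.** A read-once formula $f$ is a tree of AND and OR gates whose leaves are distinct variables $x_1,\dots,x_n$, with $n\ge2$. Variable $x_i$ has a rational cost $c_i>0$ and equals one with rational probability $p_i$, independently of the others. Negations can be pushed to the leaves and absorbed into the $p_i$. We write $c(S)=\sum_{i\in S}c_i$, and $N$ for the bit length of the input. In the algorithms we scale the costs so that the smallest is $1$, and call the largest $C$.

After the variables in $S$ are tested, each node has a *status* in $\{0,1,*\}$. The status is the node's value if the observed values determine it, and $*$ otherwise. An AND gate has status $0$ if some child has status $0$, status $1$ if all children have status $1$, and status $*$ in every other case. OR gates are dual. Define

$$U(S)=\Pr[\text{the root has status }*],\qquad r(i,S)=\Pr[\text{all gates above }x_i\text{ have status }*]\quad(i\notin S).$$

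Both are non-increasing in $S$. For an order $\pi$, let $\pi_{<i}$ be the set of variables before $x_i$. The expected costs of the non-adaptive and the linear strategy are

$$\operatorname{cost}_{\rm na}(\pi)=\sum_i c_i\,U(\pi_{<i}),\qquad \operatorname{cost}_{\rm lin}(\pi)=\sum_i c_i\,r(i,\pi_{<i}).\tag{1}$$

The second expression treats skipped variables as known. This is valid because a skipped variable lies below a determined gate, and all later variables below that gate are skipped too. The task is to minimize one of these costs, and OPT denotes its minimum.

Splitting a gate into gates of fan-in two changes neither cost, so the algorithms assume fan-in two. In the hardness results, depth is measured with unbounded fan-in.

**Dynamic programming.** For a fixed $S$, let $(z,o,u)$ be the probabilities that a node has status $0$, $1$, and $*$. At an AND gate with children $1$ and $2$, independence gives

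$$z=z_1+(o_1+u_1)z_2,\qquad o=o_1o_2,\qquad u=u_1(o_2+u_2)+o_1u_2.\tag{2}$$

At an OR gate, $z$ and $o$ exchange roles. We store all three probabilities so that the recursion needs no subtraction, which keeps relative errors under control.

## 4 Framework for test orders

We first describe a DP that approximates Pareto fronts. We then apply it to non-adaptive and to linear strategies, and close with extensions and a comparison to earlier methods.

### 4.1 Positive tasks

**Definition 4.1 (Positive task).** A *positive task* is given by a rooted tree with $m$ nodes, each with at most two children. Each node has a set of *partial solutions*, and each partial solution $\alpha$ has a *signature* $\sigma(\alpha)\in\mathbb Q_{\ge0}^d$. We require the following.

1. A leaf has an explicit list of at most $K$ partial solutions.
2. An internal node has at most $K$ polynomial-time *rules*, each of which combines one partial solution from every child. The partial solutions of the node are all results of these rules.
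3. For each rule, every coordinate of the new signature is a fixed nonnegative combination of terms $s_i$, $t_j$, and $s_it_j$, where $s$ and $t$ are the children's signatures.
4. All numerators and denominators in signatures are at most $2^L$.

Condition 3 is a quantitative form of order preservation [19]. If the children's signatures grow by factors of at most $a\ge1$ and $b\ge1$, then the parent's signature grows by a factor of at most $ab$.

**Proposition 4.2.** *Given a positive task and $0<\eta\le1$, one can compute, in time polynomial in $K$ and $(2mL/\eta)^d$, a set $\Theta$ of solutions at the root with the following property. For every solution $\alpha$ at the root, some $\alpha'\in\Theta$ satisfies $\sigma(\alpha')\le(1+\eta)\sigma(\alpha)$ in every coordinate.*

### 4.2 Non-adaptive strategies

Up to a small error, the cost of an order depends only on the prefixes that fit within the budgets $(1+\eta)^i$. There are too many budgets to record them all in one signature. We therefore split them into *windows* of about $1/\eta^2$ consecutive budgets.

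Choosing nested sets for the budgets of one window is a positive task of constant dimension. The sets chosen in different windows need not be nested, and we simply test them one after another. This can waste one budget at each window boundary. For a suitable offset of the windows, the total waste is small.

**Theorem 4.3.** *For every read-once formula, all costs and probabilities, and $0<\varepsilon\le1$, an order $\pi$ with $\operatorname{cost}_{\rm na}(\pi)\le(1+\varepsilon)\mathrm{OPT}$ can be computed deterministically in time $(N/\varepsilon)^{O(1/\varepsilon^2)}$.*

### 4.3 Linear strategies

In a linear strategy the amount spent on a prefix is random, so common budgets no longer describe the order. Instead, we limit how often two parts of the formula are interleaved. This loses a little at every level of the recursion, so we first rebuild the formula with logarithmically many levels.

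A *piece* is a read-once formula in which at most one leaf is a hole $\square$. A piece without a hole is *closed*. Starting from single variables, we allow two operations:

- A *gate step* turns a closed piece $B$ into $B\wedge\square$ or $B\vee\square$.
- A *substitution* $A\circ B$ places $B$ in the hole of $A$.

The next lemma is a standard balancing argument in the style of Brent [2].

**Lemma 4.4.** *Every read-once formula can be built by a tree of these operations with $O(n)$ nodes and height at most $5\log_2n$. The tree can be found in polynomial time.*

For a piece $P$, a tested set $S$, and a status $a$ of the hole, define:

- $M_P(S)[b,a]$, the probability that the output of $P$ has status $b$;
- $r_P(i,S,a)$, the probability that all gates of $P$ above $x_i$ have status $*$;
- $\tau_P(S)$, the probability that all gates above the hole have status $*$ when the hole does.

For closed pieces, $a$ has no effect and we set $\tau_P=0$. If $P=A\circ B$, independence gives $M_P=M_AM_B$, $\tau_P=\tau_A\tau_B$, and

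$$r_P(i,S,a)=\begin{cases}\sum_b r_A(i,S,b)\,M_B(S)[b,a] & \text{if }x_i\text{ is in }A,\\[2pt] \tau_A(S)\,r_B(i,S,a) & \text{if }x_i\text{ is in }B.\end{cases}\tag{3}$$

If $P=B\wedge\square$, then $\tau_P$ and the entries of $M_P$ are sums of status probabilities of $B$. Moreover, $r_P(i,S,a)$ is zero for $a=0$ and equals $r_B(i,S,a)$ otherwise. The OR case is dual.

Fix an integer $q$ and let $k_h=1+hq$. A partial solution for a piece at depth $h$ of the tree in Lemma 4.4 is an order of its variables, cut into $k_h$ consecutive *blocks*, which may be empty. Let $S_j$ be the union of the first $j$ blocks. The signature consists of $M_P(S_j)$ and $\tau_P(S_j)$ for $0\le j\le k_h$, together with the block costs

$$R_P(j,a)=\sum_{i\in\text{block }j}c_i\,r_P(i,\pi_{<i},a).$$

At a leaf, the variable may be placed in any block. A rule divides the children's $k_{h+1}$ block indices into $k_h$ consecutive groups. At a gate step, the blocks in each group are concatenated. At a substitution, the blocks are first interleaved as $A_1B_1A_2B_2\cdots$ and then concatenated by group. By Eq. (3),

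$$R_P(j,a)=\sum_{l\in\text{group }j}\Big(\sum_b R_A(l,b)\,M_B(S^B_{l-1})[b,a]+\tau_A(S^A_l)\,R_B(l,a)\Big).\tag{4}$$

This is therefore a positive task. Its rules generate only some of the orders, but these are enough.

**Lemma 4.5.** *Let $0<\eta,\delta<1$ and $q=9\lceil\log_{1+\eta}(1/\delta)\rceil$. Consider a piece $P$ at depth $h$ and height $t$, and any order of its variables cut into $k_h$ blocks, with block costs $R_P$. The rules generate a partial solution that has the same blocks as sets and block costs*

$$R'_P(j,a)\le(1+\eta)^t\big(R_P(j,a)+3t\delta\,c(\text{block }j)\big)\qquad\text{for all }j,a.$$

**Theorem 4.6.** *For every read-once formula and $0<\varepsilon\le1$, an order $\pi$ with $\operatorname{cost}_{\rm lin}(\pi)\le(1+\varepsilon)\mathrm{OPT}$ can be computed deterministically in time*

$$(N/\varepsilon)^{O(\varepsilon^{-1}\log^2n\,\log(nC/\varepsilon))}.$$

For fixed $\varepsilon$, this is quasi-polynomial whenever $C$ is polynomially bounded. The probabilities are unrestricted.

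### 4.4 Examples of extensions

**Other classifiers and correlated features.** Suppose that a nonconstant classifier is computed by a binary tree over distinct variables in which each node takes at most $q$ values. This covers formulas with parity gates and ordered branching programs of bounded width. Suppose also that the features follow a given mixture of at most $q$ product distributions, as in a naive Bayes model.

**Corollary 4.7.** *In this setting, Theorem 4.3 holds with running time $(N/\varepsilon)^{O(q2^q/\varepsilon^2)}$.*

**Unknown probabilities.** Greiner and Orponen [8] consider learning a near-optimal strategy from examples. Both schemes can be used for this purpose.

**Corollary 4.8.** *Run either scheme on the empirical probabilities of $O(n^4C^2\varepsilon^{-2}\log(n/\delta))$ fully observed examples. With probability at least $1-\delta$, the true cost of the output is at most $(1+4\varepsilon)\mathrm{OPT}$.*

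### 4.5 Comparison to previous theory and methods

**Greedy density methods.** The DP of Happach et al. [9] chooses one set at a time and is indexed by its exact cost. Their greedy analysis loses a factor four on top of the error in the density, and the cost index makes the running time pseudo-polynomial. We choose many nested sets together and round costs as well as probabilities.

**Shifting.** Splitting a min-sum objective into independent ranges of budgets is an established idea. Sitters [17] uses it for latency problems, and Nielsen et al. [14] use it for unit-cost $k$-of-$n$ functions. What Theorem 4.3 adds is a solution of each range for arbitrary formulas and costs. Theorem 4.6 does not use shifting and relies on Lemma 4.5.

## 5 Hardness

We now show that the schemes cannot be replaced by exact polynomial-time algorithms or by a fully polynomial-time approximation scheme (FPTAS). In both theorems, all probabilities lie strictly between zero and one, and all numerators and denominators are polynomially bounded.

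**Theorem 5.1.** *Minimizing $\operatorname{cost}_{\rm na}$ is strongly NP-hard for formulas of depth four with unit costs. It has no FPTAS unless P = NP.*

**Theorem 5.2.** *Minimizing $\operatorname{cost}_{\rm lin}$ is strongly NP-hard for formulas of depth three. It has no FPTAS unless P = NP.*

The depth in Theorem 5.2 is optimal unless P = NP, because the optimal depth-first strategy for depth two [1, 7] is linear.

Both reductions force one binary choice per vertex of a graph. These choices determine the jobs of a weighted completion time problem, whose optimum is a quadratic function that encodes the edges.

## 6 Conclusion

The best non-adaptive test order for a read-once formula can be approximated to any fixed accuracy in polynomial time, and no FPTAS exists unless P = NP. This improves the pseudo-polynomial 8-approximation and settles the approximability of the problem.

For linear strategies the picture is less complete. The problem is hard from depth three on, and with polynomially bounded costs it can be approximated to any fixed accuracy in quasi-polynomial time. We do not know whether polynomial time suffices, or whether $\log C$ can be removed from the exponent. We make no claim about the fully adaptive optimum.

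## A Proofs

We first prove the DP guarantee, then the two schemes and their extensions, and finally the hardness results.

### A.1 Proof of Proposition 4.2 about Approximate Pareto Fronts

Let $\xi=\eta/(2m)$. Divide the nonnegative numbers into $\{0\}$ and the intervals $[(1+\xi)^j,(1+\xi)^{j+1})$ for $j\in\mathbb Z$. A *cell* is a product of $d$ such sets. By condition 4, the signatures occupy at most $O(L/\xi)^d$ cells.

Process the tree from the leaves upward. At a leaf, take the listed solutions. At an internal node, apply every rule to every combination of solutions kept at the children. In both cases, keep one solution per occupied cell. This takes the stated time.

Let $m_u$ be the number of nodes in the subtree of $u$. We claim that for every partial solution $\alpha$ at $u$, some kept solution has signature at most $(1+\xi)^{m_u}\sigma(\alpha)$. At a leaf, this follows from the definition of a cell.

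At an internal node, write $\alpha$ as the result of a rule, and replace its arguments by the kept solutions that the induction provides. By condition 3, the new result has signature at most $(1+\xi)^{m_u-1}\sigma(\alpha)$. The algorithm generates this result, and the representative of its cell loses at most another factor $1+\xi$. This proves the claim.

At the root, $(1+\xi)^m\le e^{\eta/2}\le1+\eta$. ∎

### A.2 Proof of Theorem 4.3 about Non-Adaptive Strategies

Let $\eta=\varepsilon/8$, $P=\lceil1/\eta^2\rceil$, and $b_i=(1+\eta)^i$. Let $m=O(N/\eta)$ be the least index with $b_m\ge c([n])$.

*Lower bound.* Fix an optimal order. Let $S^*(t)$ be its longest prefix of cost at most $t$, and let $G(t)=U(S^*(t))$. Eq. (1) gives $\mathrm{OPT}=\int_0^\infty G(t)\,dt$. The function $G$ is non-increasing and equals one on $[0,1)$. Therefore

$$\mathrm{OPT}\ge1+\frac{\eta}{1+\eta}\sum_{i\ge1}b_i\,G(b_i).\tag{5}$$

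*Solving a window.* Fix an offset $s\in\{0,\dots,P-1\}$ and call an index $i$ *marked* if $i\equiv s\pmod P$. Cut $0,\dots,m-1$ into windows after each marked index. Set

$$w_i=\eta b_i+b_i\cdot\mathbb 1(i\text{ is marked}).$$

For a window $W$, define a positive task on the tree of $f$. A partial solution is a nested sequence $(S_i)_{i\in W}$ of subsets of the variables of a subformula. Its signature lists $c(S_i)$ and the three status probabilities for each $i\in W$. A leaf has $|W|+1$ partial solutions. A gate has a single rule, which takes unions index by index. Costs add and probabilities follow Eq. (2), so Definition 4.1 holds with $d\le4P$ and $L=O(N)$.

Compute $\Theta$ by Proposition 4.2. Among its members that satisfy the first inequality below, choose one that minimizes $\sum_{i\in W}w_iU(S_i)$. The sequence $(S^*(b_i))_{i\in W}$ is a solution at the root, so such a member exists, and

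$$c(S_i)\le(1+\eta)b_i\quad(i\in W),\qquad \sum_{i\in W}w_iU(S_i)\le(1+\eta)\sum_{i\in W}w_iG(b_i).\tag{6}$$

*Joining the windows.* Set $S_m=[n]$. Let $\pi_s$ list the variables of $S_0,S_1,\dots,S_m$ in turn, omitting repetitions. Let $V_i=S_0\cup\dots\cup S_i$, $T_i=c(V_i)$, and $u_i=U(V_i)$, with $T_{-1}=0$ and $u_{-1}=1$. Note that $u_m=0$.

The sets within a window are nested. Hence $T_i\le(1+\eta)B_i$ for $0\le i\le m$, where

$$B_i=b_i+\sum_{e<i,\ e\text{ marked}}b_e.$$

We have $B_0=1$ and $B_{i+1}-B_i=w_i$. The $u_i$ are non-increasing, so summing by parts twice gives

$$\operatorname{cost}_{\rm na}(\pi_s)\le\sum_{i=0}^m(T_i-T_{i-1})u_{i-1}=\sum_{i=0}^mT_i(u_{i-1}-u_i)\le(1+\eta)\Big(1+\sum_{i<m}w_iu_i\Big).$$

By $u_i\le U(S_i)$ and Eq. (6), this is at most $(1+\eta)^2\big(1+\sum_{i<m}w_iG(b_i)\big)$.

*Choosing the offset.* The average of $w_i$ over all offsets is $(\eta+1/P)b_i\le\eta(1+\eta)b_i$. By Eq. (5), the average of $1+\sum_{i<m}w_iG(b_i)$ is therefore at most

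$$1+\eta(1+\eta)+(1+\eta)^2(\mathrm{OPT}-1)\le(1+\eta)^2\,\mathrm{OPT}.$$

We evaluate every $\pi_s$ exactly with Eq. (2) and return the best. Its cost is at most $(1+\eta)^4\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. The algorithm solves at most $Pm$ positive tasks of dimension at most $4P$, which gives the running time. ∎

### A.3 Proof of Theorem 4.6 about Linear Strategies

We prove the two lemmas and then combine them.

*Proof of Lemma 4.4.* We use induction on the number $n$ of variables. A single variable needs height zero. For $n\ge2$, walk down from the root, always entering the larger child, until a variable $x$ is reached. This writes the formula as

$$C_1\circ\dots\circ C_k\circ x,$$

where $C_i$ is obtained by a gate step from a closed formula with $n_i\le n/2$ variables. Give $C_i$ weight $n_i$ and give $x$ weight one.

Substitution is associative. Choose a term such that the terms on each side of it have at most half of the total weight. Build the two sides recursively, and join the parts with at most two substitutions. A term of weight $w$ then has depth at most $2\log_2(n/w)+2$.

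A path through $C_i$ thus has length at most $2\log_2(n/n_i)+3+5\log_2n_i$. This is at most $5\log_2n$, because $\log_2(n/n_i)\ge1$. The path to $x$ has length at most $2\log_2n+2\le5\log_2n$. In total there are $n$ leaves, $n-1$ gate steps, and $n-1$ substitutions. ∎

*Proof of Lemma 4.5.* We use induction on $t$. At a leaf, every placement of the variable is available. At a gate step, add $q$ empty blocks, apply the induction hypothesis to the child, and merge the added blocks into the last one. Each block cost of $P$ is either identically zero or equal to that of the child, so the bound carries over.

Now let $P=A\circ B$. Define the *class* of $y\in[0,1]$ to be zero if $y\le\delta$, and $\lceil\log_{1+\eta}(y/\delta)\rceil$ otherwise. Two numbers $y,y'$ of the same class satisfy $y'\le(1+\eta)y+\delta$.

As $S$ grows, the entries $M_B(S)[0,a]$ and $M_B(S)[1,a]$ are non-decreasing, and the entries $M_B(S)[*,a]$ are non-increasing. Along the given order, at most $q$ variables therefore change the class of one of the nine entries. Add a cut directly after each of these variables, and pad with empty blocks to obtain $k_{h+1}$ refined blocks. Just before any variable, the entries of $M_B$ then have the same classes as at the start of that variable's refined block.

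Split refined block $l$ into its variables $A_l$ from $A$ and $B_l$ from $B$, keeping the relative order within each. Consider the order $A_1B_1A_2B_2\cdots$. There are two cases in Eq. (3).

1. A variable in $A_l$ has the same predecessors in $A$ as before. Its predecessors in $B$ are those at the start of the refined block. Its value $r_P$ thus becomes at most $(1+\eta)r_P+3\delta$.
2. A variable in $B_l$ has the same predecessors in $B$ as before, and possibly more in $A$. Since $\tau_A$ is non-increasing, its value $r_P$ does not increase.

Group the refined blocks into the original blocks. The new block costs satisfy

$$\tilde R_P(j,a)\le(1+\eta)R_P(j,a)+3\delta\,c(\text{block }j).$$

Next, apply the induction hypothesis to $(A_l)_l$ and to $(B_l)_l$. The blocks remain the same sets, so the values of $M_B$ and $\tau_A$ in Eq. (4) do not change. Each column of $M_B$ sums to one, and $\tau_A\le1$. Eq. (4) therefore gives

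$$R'_P(j,a)\le(1+\eta)^{t-1}\big(\tilde R_P(j,a)+3(t-1)\delta\,c(\text{block }j)\big).$$

Substituting the bound on $\tilde R_P$ completes the induction. ∎

*Proof of Theorem 4.6.* Let

$$H=\lceil5\log_2n\rceil,\qquad \eta=\frac{\varepsilon}{4(H+1)},\qquad \delta=\frac{\varepsilon}{12HnC}.$$

At the root there is a single block, and $R_f(1,*)$ equals $\operatorname{cost}_{\rm lin}$. The first variable of an order is always tested, so $\mathrm{OPT}\ge1$. Apply Lemma 4.5 to an optimal order, and then Proposition 4.2. The best member of $\Theta$ has cost at most

$$(1+\eta)^{H+1}(\mathrm{OPT}+3H\delta nC)\le e^{\varepsilon/4}(1+\varepsilon/4)\,\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{OPT}.$$

After padding with zeros, the signatures have dimension

$$d=O(Hq)=O\big(\varepsilon^{-1}\log^2n\,\log(nC/\varepsilon)\big).$$

Each node has $2^{O(d)}$ rules, and $L=O(N)$. The running time follows from Proposition 4.2. ∎

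### A.4 Proofs of Corollaries 4.7 and 4.8

*Proof of Corollary 4.7.* Define the status of a node as the set of its values that are consistent with the observations. There are at most $2^q$ statuses. The children of a node use disjoint variables, so its status is the image of the product of their statuses. Under a product distribution, each status probability is thus a sum of products of the children's status probabilities.

Store these probabilities for each mixture component. This gives a positive task of dimension $O(q2^q/\varepsilon^2)$, and each $U(S_i)$ is a nonnegative combination of coordinates at the root. Hence Eq. (6) holds. The rest of Appendix A.2 only uses that $U$ is non-increasing, $U(\emptyset)=1$, and $U([n])=0$. ∎

*Proof of Corollary 4.8.* By Hoeffding's inequality [3], all estimates are within $\varepsilon/(n^2C)$ of the truth with probability at least $1-\delta$. The two product distributions then have total variation distance at most $\varepsilon/(nC)$. No strategy spends more than $nC$, so the expected cost of each order changes by at most $\varepsilon$. Since $\mathrm{OPT}\ge1$, the output has true cost at most $(1+\varepsilon)(\mathrm{OPT}+\varepsilon)+\varepsilon\le(1+4\varepsilon)\mathrm{OPT}$. ∎

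### A.5 Encoding a Graph by Weights

Both reductions use the following construction. Take a simple graph $(V,E)$ with $m$ vertices and at least one edge, and number the edges $1,\dots,|E|$. Let $R=3|E|$ and $J=6R+3$.

The *profile* of a multiset of positive integers maps each $\theta=1,2,\dots$ to the number of elements that are at least $\theta$. Every non-increasing, finitely supported function into the nonnegative integers is a profile. Inner products below are sums over $\theta$.

Let $\beta$ be the profile of three copies of each of $R,R+1,\dots,3R$. For a vertex $v$, define $d_v$ as follows. For every edge $e$ at $v$, it takes the values $1,-2,1$ at $R+3e-2$, $R+3e-1$, and $R+3e$. It is zero elsewhere. We use three properties.

- **(W1)** Each of $\beta\pm d_v$ is the profile of $J$ integers in $[R,3R]$ with sum $2RJ$. Indeed, $\beta$ drops by three at every step from $R$ to $3R+1$, while $d_v$ is supported on $(R,2R]$, changes by at most three per step, and sums to zero.
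- **(W2)** The function $d_v$ is orthogonal to every function that is affine on $(R,2R]$. This includes $\beta$.
- **(W3)** For $u\ne v$, the product $\langle d_u,d_v\rangle$ is $6$ if $uv\in E$ and zero otherwise. Also, $\|d_v\|^2=6\deg(v)$.

### A.6 Proof of Theorem 5.1 about the Hardness of Non-Adaptive Strategies

We reduce from unweighted Max-Cut [5]. For each vertex $v$ and sign $s\in\{-1,1\}$, take weights $w_{v,s,1},\dots,w_{v,s,J}$ with profile $\beta+sd_v$. Define

$$f=\bigwedge_{v\in V}\big(A_{v,-1}\vee A_{v,1}\big),\qquad A_{v,s}=\bigwedge_{i=1}^J\big(h_{v,s,i}\vee y_{v,s,i}\big).$$

All costs are one. Let $T=mJ$, so that $n=4T$, and let $\lambda=n^{-5}$. Set

$$\Pr[h_{v,s,i}=0]=\lambda^2w_{v,s,i},\qquad \Pr[y_{v,s,i}=0]=\lambda.$$

All weights are at most $n$. If $f=0$, then both variables of some clause are zero, so $\Pr[f=0]\le n^2\lambda^3$.

A sign vector $s\in\{-1,1\}^V$ *selects* the $T$ clauses of the formulas $A_{v,s_v}$. Sort their weights as $w_1\ge\dots\ge w_T$, and let $\Phi(s)=\sum_jjw_j\le n^3$. These weights have profile $\nu=m\beta+\sum_vs_vd_v$. By (W2) and (W3),

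$$\Phi(s)=\sum_\theta\frac{\nu(\theta)(\nu(\theta)+1)}2=\Phi_0+\frac12\Big\|\sum_vs_vd_v\Big\|^2=\Phi_0+12\,\big|\{uv\in E:s_u=s_v\}\big|,\tag{7}$$

where $\Phi_0$ does not depend on $s$. We now show that

$$\big|\mathrm{OPT}-T-\lambda^2\min_s\Phi(s)\big|<\lambda^2.\tag{8}$$

Write $S_t$ for the first $t$ variables of an order, so that its cost is $\sum_{t=0}^{n-1}U(S_t)$.

*Upper bound.* Test the $h$-variables of the selected clauses, then their $y$-variables by decreasing weight, and then everything else. A union bound over the selected clauses gives

$$U(S_{T+k})\le\lambda^2\sum_{j>k}w_j+n^2\lambda^3\qquad(k\ge0).$$

Since $\sum_{k\ge0}\sum_{j>k}w_j=\Phi(s)$, the cost is at most $T+\lambda^2\Phi(s)+n^3\lambda^3$.

*Lower bound.* Fix an optimal order, and let $D_t$ be the probability that the root does not have status $1$ after $S_t$ is tested. Then $U(S_t)\ge D_t-\Pr[f=0]$, so the cost is at least $\sum_{t<n}D_t-n^3\lambda^3$.

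A minimal certificate for $f=1$ contains exactly one variable from each clause selected by some sign vector. Hence $D_t=1$ for $t<T$. If $S_T$ is not such a certificate, or if it contains a $y$-variable, then $D_T\ge\lambda$. The cost would then be at least $T+\lambda-n^3\lambda^3$, which exceeds the upper bound. So $S_T$ consists of the $h$-variables selected by some $s$.

Let $0\le k<T$, and suppose that $k_v$ of the next $k$ tests belong to vertex $v$. If $k_v<J$, then $A_{v,-s_v}$ cannot have status $1$. Moreover, at least $J-k_v$ selected clauses of $v$ have an untested $y$-variable. Call these clauses *exposed*. There are at least $\sum_v\max(J-k_v,0)\ge T-k$ exposed clauses, so their total weight is at least $\sum_{j>k}w_j$.

If the $h$-variable of an exposed clause is zero, the root does not have status $1$. Bonferroni's inequality gives

$$D_{T+k}\ge\lambda^2\sum_{j>k}w_j-n^4\lambda^4.$$

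The cost is therefore at least $T+\lambda^2\Phi(s)-n^5\lambda^4-n^3\lambda^3$. This proves Eq. (8).

By Eqs. (7) and (8), an estimate of OPT within $\lambda^2$ determines the maximum cut. Since $\mathrm{OPT}\le n$, a relative error of $n^{-11}$ suffices, which also rules out an FPTAS. ∎

### A.7 Proof of Theorem 5.2 about the Hardness of Linear Strategies

We reduce from deciding whether the graph has an independent set of size $k$ [13]. At first we allow zero costs and probabilities $0$ and $1$. Step 5 removes them.

*Construction.* For each vertex $v$, take weights $w_{v,1},\dots,w_{v,J}$ with profile $\beta+d_v$. Define

$$\bar\nu(\theta)=J\cdot\mathbb 1(\theta\le2R),\qquad g=\beta-\bar\nu,\qquad \kappa_v=\sum_{i<j}\max(w_{v,i},w_{v,j}),$$

$$\gamma_v=-\frac{\kappa_v}2+\frac{m-1}2\langle\bar\nu,g\rangle+\frac{2k-1}4\|g\|^2.$$

Let $\Omega=2RJm$ be the total weight, and let $\Gamma=\sum_v|\gamma_v|$. Set $K=4(mJ+\Omega+\Gamma)$ and $\lambda=K^{-4}$. The formula is

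$$f=\ell\vee\bigvee_{v\in V}G_v,\qquad G_v=(x_v\vee z_v)\wedge(y_{v,1}\vee\dots\vee y_{v,J}),$$

with the following parameters.

| Variable | Probability of being one | Cost |
|---|---|---|
| $\ell$ | $1$ | $16mJ/\lambda$ |
| $x_v$ | $1/2$ | $0$ |
| $z_v$ | $0$ | $J+2\lambda\gamma_v$ |
| $y_{v,i}$ | $\lambda w_{v,i}$ | $1$ |

We call the $y$-variables *jobs*. Together, the variables other than $\ell$ cost at most $3mJ$.

*Step 1: Normal form.* Moving the free variables $x_v$ to the front does not increase the cost. All variables after $\ell$ are skipped. Before $\ell$, the root is determined exactly when some $G_v$ has status $1$.

Suppose that a job $y_{v,i}$ comes after $\ell$. With probability at least $\lambda/4$, it is the only true job and $x_v=1$. Compared with any order in which all jobs precede $\ell$, the expected cost of $\ell$ then grows by at least $4mJ$, which cannot be recovered elsewhere. So in an optimal order all jobs precede $\ell$, and the expected cost of $\ell$ is a fixed, efficiently computable number $\Lambda$.

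Let $j_v$ be the number of jobs of $v$ before $z_v$. If $j_v=J$, then $z_v$ causes no variable to be skipped, and we move it after $\ell$. The *items* of $v$ are its jobs, together with $z_v$ if $j_v<J$.

*Step 2: One binary choice per vertex.* Give each item $a$ a *duration* $t_a$. It is $1$ for a job before $z_v$, $1/2$ for a job after $z_v$, and $J/2$ for $z_v$. The expected costs of the items are as follows.

- A job of $v$ costs $t_a$ times the probability that no earlier job of $v$ is true and no other $G_u$ has status $1$.
- The item $z_v$ costs $t_a+\lambda\gamma_v$ times the probability that no other $G_u$ has status $1$.

These probabilities are at least $1-\lambda\Omega$. The total cost of the items is therefore within $\lambda K^2<1/4$ of $\sum_at_a$.

The durations of $v$ sum to $J$ if $j_v\in\{0,J\}$, and to $J+j_v/2$ otherwise. An optimal order thus has $j_v\in\{0,J\}$ for every $v$. Let $S=\{v:j_v=J\}$.

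*Step 3: The first-order term.* For an item $a$ of $v$, let $\operatorname{own}(a)$ be the total weight of the earlier jobs of $v$. Let $\operatorname{oth}(a)$ be the total weight of the earlier jobs of other vertices. By Bonferroni's inequalities, the probability in Step 2 is within $(\lambda\Omega)^2$ of

$$1-\lambda\operatorname{own}(a)-\tfrac\lambda2\operatorname{oth}(a).$$

Hence the cost of the order is within $\lambda^2K^3=\lambda/K$ of $\Lambda+mJ+\lambda\Psi$, where

$$\Psi=\sum_{v\notin S}\gamma_v-\sum_at_a\operatorname{own}(a)-\frac12\sum_at_a\operatorname{oth}(a).\tag{9}$$

*Step 4: Minimizing $\Psi$ for a fixed $S$.* We use the ratio argument from single-machine scheduling [16, 18]. The contribution of $v$ to $\sum_at_a\operatorname{own}(a)$ is at most $\kappa_v$ if $v\in S$, and at most $\kappa_v/2$ otherwise. Equality holds when the jobs of $v$ appear by decreasing weight.

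For the last sum in Eq. (9), let $W_v^{>a}$ be the weight of the jobs of $v$ after item $a$, and define

$$I(u,v)=\sum_{a\text{ of }u}t_aW_v^{>a}+\sum_{b\text{ of }v}t_bW_u^{>b}.$$

Each vertex has total duration $J$ and total weight $2RJ$. So $\sum_at_a\operatorname{oth}(a)$ equals a constant minus $\sum_{u<v}I(u,v)$.

Give each item a *ratio* $\rho_a$. It is the item's weight if its vertex is in $S$, and $2R$ otherwise. Every suffix of the items of a vertex has weight at least $\sum\rho_bt_b$, summed over that suffix. For $v\in S$ this is an equality. For $v\notin S$ it is an equality for the whole sequence, and a proper suffix contains only jobs, each of weight at least $R$ and duration $1/2$. It follows that

$$I(u,v)\ge\sum_{a\text{ of }u}\ \sum_{b\text{ of }v}t_at_b\min(\rho_a,\rho_b)=\langle\nu_u,\nu_v\rangle,$$

where $\nu_v(\theta)$ is the total duration of the items of $v$ with ratio at least $\theta$. Thus $\nu_v=\bar\nu+g+d_v$ for $v\in S$, and $\nu_v=\bar\nu$ otherwise.

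All these bounds are attained by one order. Sort the items by decreasing ratio, and keep the items of each $v\notin S$ together, with $z_v$ first and the jobs by decreasing weight.

Let $e(S)$ be the number of edges inside $S$. By (W2) and (W3),

$$\sum_{u<v}\langle\nu_u,\nu_v\rangle=\binom m2\|\bar\nu\|^2+(m-1)|S|\langle\bar\nu,g\rangle+\binom{|S|}2\|g\|^2+6e(S).$$

Substituting this and the definition of $\gamma_v$ into Eq. (9), the minimum for a fixed $S$ is

$$\Psi_0+\frac{\|g\|^2}4\big(|S|-k\big)^2+3e(S),$$

where $\Psi_0$ is efficiently computable and independent of $S$. Since $g(R+2)=-6$, we have $\|g\|^2/4\ge3$. The minimum over all $S$ is therefore $\Psi_0$ if an independent set of size $k$ exists, and at least $\Psi_0+3$ otherwise.

*Step 5: Removing degenerate parameters.* Replace the zero costs by $\zeta$, and the probabilities $0$ and $1$ by $\zeta$ and $1-\zeta$. This changes the cost of any order by at most

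$$m\zeta+(m+1)\zeta\,(16mJ/\lambda+3mJ).$$

Choose $1/\zeta$ as a polynomially bounded integer for which this is below $\lambda/2$. Let $\Lambda'=\Lambda+mJ+\lambda\Psi_0$. Then $\mathrm{OPT}<\Lambda'+\lambda$ if the independent set exists, and $\mathrm{OPT}>\Lambda'+2\lambda$ otherwise.

All costs and probabilities have polynomially bounded numerators and denominators. Both OPT and $1/\lambda$ are polynomially bounded, so an FPTAS would also distinguish the two cases. ∎
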